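# WHY AND WHEN DEPTH IS CHEAP: A GROMOV THEOREM FOR COVERING NUMBERS OF STATE-TRANSITION GROUPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Are compactness and nilpotency the only reasons for depth to be statistically cheap? Sonoda et al. bound the variance of a depth-$k$ network by the covering numbers of its word ball, and show that nilpotent layers give the bound $C(1+k/\varepsilon)^D$. We prove a converse for smooth invertible layers on a closed manifold. If this bound holds and Lipschitz constants grow polynomially, then the layers preserve a Lie algebra of vector fields of dimension at most $10D$. They act orthogonally on its composition factors, and every finitely generated subgroup of the kernel of that action is virtually nilpotent (Theorem 1). When the layers are finite in number and their compositions approximate no flow, the bound is therefore equivalent to virtual nilpotency. For connected families of layers we characterize the bound without any Lipschitz hypothesis (Theorem 2). Finally, there is no gap below exponential growth: two analytic layers on a torus realize the variance law $\sqrt{k^\gamma/n}$ for every $\gamma\in(0,1)$ (Theorem 3).

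## 1 INTRODUCTION

Sonoda, Hashimoto, Ishikawa and Ikeda (2025) describe a deep network as a readout applied to the word ball $B(k,F)$, the set of compositions of at most $k$ layers from $F$. The depth dependence of their variance bound comes from the uniform covering numbers of this ball. They identify two mechanisms that keep these numbers small. Equicontinuity makes them saturate (their Condition P1), and a nilpotent group structure makes them polynomial (Condition P2). The second mechanism is modeled on Gromov's theorem: a finitely generated group has polynomial growth if and only if it is virtually nilpotent. Only the "if" direction is transferred to covering numbers.

We ask for the "only if" direction. It cannot hold verbatim, because a free group of rotations has bounded covering numbers. The question is whether compactness and nilpotency together account for everything.

Gromov's theorem does not answer this directly. Covering numbers ignore compositions that are close to the identity, so polynomial covering numbers permit exponentially many distinct maps. The closure of the group need not be locally compact either, so the structure theory of locally compact groups is unavailable. Our proof analyzes the short words that are very close to the identity. We show that they either produce vector fields or disappear after a bounded number of commutators.

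## 2 SETTING

### 2.1 STATE SPACE AND LAYERS

Let $\mathcal X\subset\mathbb R^p$ be a closed connected smooth manifold with the Euclidean distance. Let $F=F^{-1}$ be a set of smooth diffeomorphisms of $\mathcal X$, bounded in every $C^r$ norm. It may be finite or infinite. Write $G$ for the group it generates, and $|g|$ for the least $k\ge1$ with $g\in B(k,F)$. The uniform metric is $d_\infty$, and $N$ denotes covering numbers.

A group is *virtually nilpotent* if it has a nilpotent subgroup of finite index. A Lie group has *polynomial growth* if the Haar measure of $U^k$ grows at most polynomially in $k$ for every compact set $U$.

### 2.2 GROWTH CONDITIONS

We consider two conditions, with constants $C>0$, $D\in\mathbb N$ and $a\ge1$:

$$N(B(k,F),d_\infty,\varepsilon)\le C(1+k/\varepsilon)^D\qquad(k\ge1,\ \varepsilon>0),\tag{A1}$$

$$\operatorname{Lip}(g)\le C|g|^a\qquad(g\in G).\tag{A2}$$

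Condition (A1) is the conclusion of P2. Condition (A2) excludes exploding gradients, and holds for rotations, shears and unipotent maps.

### 2.3 TANGENT ALGEBRA

Put $u_g(x):=g(x)-x$. Let $\mathfrak l_r$ be the set of $C^r$ vector fields $v$ for which there are $g_t\in G$ with

$$|g_t|=O(t^{-1/r})\quad\text{and}\quad u_{g_t}/t\to v\ \text{ in }C^r\qquad(t\downarrow0).$$

The *tangent algebra* is $\mathfrak l:=\bigcap_{r\ge1}\mathfrak l_r$. It consists of the directions in which short words can move the state by small amounts. A diffeomorphism $h$ acts on vector fields by $h_*v:=(Dh\,v)\circ h^{-1}$.

## 3 MAIN RESULTS

### 3.1 COMPACT–NILPOTENT DECOMPOSITION

**Theorem 1** (Structure of Polynomially Growing Layers). *Assume (A1) and (A2).*

1. *$\mathfrak l$ is a $G$-invariant Lie algebra of smooth vector fields with $\dim\mathfrak l\le10D$. Its flows are $C^1$ limits of elements of $G$.*
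2. *In a suitable basis, $G$ acts on $\mathfrak l$ by block triangular matrices with orthogonal diagonal blocks. These blocks define a homomorphism $\rho:G\to O(\dim\mathfrak l)$.*
3. *Every finitely generated subgroup of $\ker\rho$ is virtually nilpotent.*

See Appendix B for the proof. The image of $\rho$ corresponds to the compact mechanism, and its kernel to the nilpotent one.

**Corollary 1** (Gromov's Theorem for Covering Numbers). *Let $F$ be finite and satisfy (A2). Suppose the $C^1$ closure of $G$ contains no nontrivial smooth flow. Then (A1) holds for some $C,D$ if and only if $G$ is virtually nilpotent.*

*Proof.* Under (A1) we have $\mathfrak l=0$, so $G=\ker\rho$. Conversely, word balls in a virtually nilpotent group have polynomial cardinality (Wolf, 1968). ∎

*Remark 1.* Under (A2), it suffices to assume (A1) in $L^2(\mu)$ for one input distribution $\mu$ with density bounded below. Indeed, two maps in $B(k,F)$ at uniform distance $\delta$ stay $\delta/2$ apart on a ball of radius $c\delta k^{-a}$. The two metrics are therefore polynomially comparable, and only $C$ and $D$ change.

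### 3.2 CONNECTED FAMILIES OF LAYERS

Trainable layers often depend smoothly on a parameter and include the identity. In that case (A2) is unnecessary.

**Theorem 2** (Converse for Connected Families). *Let $(f_\vartheta)$ be a smooth family of diffeomorphisms containing the identity, indexed by a compact connected manifold, possibly with boundary. Let $F=\{f_\vartheta^{\pm1}\}$. Then (A1) holds for some $C,D$ if and only if $F$ lies in a compact subset of a connected Lie group of polynomial growth acting smoothly on $\mathcal X$.*

See Appendix C for the proof. This case is much closer to classical Lie theory than Theorem 1, since differentiating in $\vartheta$ supplies the vector fields.

## 4 GROWTH RATES ANALYSIS

Sonoda et al. compute optimal depths for the variance laws $\sqrt{\log k/n}$ and $\sqrt{k^\gamma/n}$. The next result shows that every exponent between the logarithmic law and $\gamma=1$ occurs, with matching lower bounds. Here $\hat{\mathfrak R}_S$ is the empirical Rademacher complexity on a sample $S$.

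**Theorem 3** (Intermediate Growth). *For every $\gamma\in(0,1)$ there are two real-analytic diffeomorphisms of the 2-torus and an analytic readout $h$ with the following properties. The set $F$ consisting of the two maps and their inverses satisfies (A2). For all large $k$, all small $\varepsilon$ and all $n\ge k$,*

$$c\,k^\gamma\le\log N(B(k,F),d_\infty,\varepsilon)\le C(k/\varepsilon)^\gamma,\qquad \sup_{S\in\mathcal X^n}\hat{\mathfrak R}_S(h\circ B(k,F))\asymp\sqrt{k^\gamma/n}.$$

See Appendix D for the proof. Table 1 collects the results.

Table 1: From growth rates to structure.

| Layers | Covering numbers | Consequence |
|---|---|---|
| any $F$ with (A2) | polynomial (A1) | orthogonal quotient, locally virtually nilpotent kernel |
| finite $F$ with (A2), no limit flow | polynomial (A1) | equivalent to virtual nilpotency |
| connected family | polynomial (A1) | equivalent to a Lie action of polynomial growth |
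| two analytic maps with (A2) | $\exp\Theta(k^\gamma)$ | possible for every $\gamma\in(0,1)$ |

## 5 EXAMPLES

### 5.1 BOTH MECHANISMS TOGETHER

Let $F\subset GL_m(\mathbb R)$ be a compact symmetric set of block upper triangular matrices with orthogonal diagonal blocks, acting on the sphere by $x\mapsto Ax/|Ax|$. Products of $k$ such matrices have norm $O(k^{m-1})$. This gives (A2), and rounding the entries gives (A1). Such groups can contain both free subgroups and nilpotent subgroups of large class, so both parts of Theorem 1 are needed.

### 5.2 LAYERS WITHOUT RELATIONS

A nontrivial normal subgroup of a nonabelian free group is itself free and nonabelian. Hence layers that generate such a group and satisfy (A1) and (A2) have $\ker\rho=\{1\}$. They must act faithfully on a space of at most $10D$ vector fields.

### 5.3 ROLE OF THE HYPOTHESES

The translations of $\mathbb T^2$, together with a hyperbolic automorphism and its inverse, have covering numbers $O(k/\varepsilon^2)$. The constant fields lie in $\mathfrak l$, and the automorphism expands one of them. Thus part 2 of Theorem 1 fails without (A2).

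Theorem 1 also fails on general metric spaces. Grigorchuk's (1984) infinite 2-group has a chain of normal subgroups of index $2^j$ with trivial intersection. It acts isometrically on the corresponding Cantor set, with covering numbers $O(1/\varepsilon)$. Its orthogonal images are finite, and it is not virtually nilpotent.

## 6 CONCLUSION

For smooth invertible layers without exploding gradients, polynomial covering numbers force a decomposition into an orthogonal part and a locally virtually nilpotent part. Two questions remain open outside the connected case. We do not prove that the action extends to a Lie group of polynomial growth, and we do not know the correct statement without (A2). Non-invertible layers are not treated.

## A LITERATURE OVERVIEW

**Polynomial growth.** Losert (1987) extended Gromov's theorem to locally compact groups, and Breuillard, Green and Tao (2012) to finite approximate groups. Hrushovski and Rodríguez Fanlo use covering numbers in place of cardinalities and obtain Lie models for ultraproducts. Navas (2008) deduces virtual nilpotency from subexponential word growth for $C^{1+\alpha}$ diffeomorphisms of an interval. His hypothesis counts all distinct words, whereas (A1) counts only distinguishable ones.

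**Maps close to the identity.** Iterated commutators of such maps go back to Zassenhaus, and were applied to diffeomorphisms by Ghys (1993). Nakai (1994) and Loray and Rebelo (2003) extract flows from non-discrete groups. Producing very small elements with short words is also the idea behind the Solovay–Kitaev theorem (Kitaev, 1997). We use all three ideas.

**Connected groups.** Gleason and Palais (1957) obtain Lie structures from dimension bounds. Theorem 2 combines a smooth form of that principle with the growth criterion of Guivarc'h (1973) and Jenkins (1973).

**This Study.** The 2026 revision of Sonoda et al. adds a general upper bound and further examples, but its structural conditions remain sufficient ones. To our knowledge, Theorem 1 is the first converse that assumes neither discreteness, local compactness nor connectedness.

## B PROOF OF THEOREM 1

### B.1 NOTATION AND LINEARIZATION

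Write $\|g\|:=d_\infty(g,\mathrm{id})$ and $[h,g]:=hgh^{-1}g^{-1}$. Then $\|\cdot\|$ is symmetric and subadditive, and

$$d_\infty(g,g')=\|gg'^{-1}\|,\qquad\|hgh^{-1}\|\le C|h|^a\|g\|.$$

Let $v_g(x)$ be the projection of $u_g(x)$ onto $T_x\mathcal X$. Vector fields carry the supremum norm. By (A2), the spectrum of each $h_*$ lies on the unit circle.

Estimates involving $\theta$ are asserted for sufficiently small $\theta$. Thresholds and implied constants may depend on fixed parameters and fixed elements of $G$, but not on the varying element $g$.

For every $R$ there is $a_R\ge1$ with

$$\|g\|_{C^R}=O(|g|^{a_R}).\tag{1}$$

To see this, extend the maps through the nearest-point retraction onto $\mathcal X$. The $R$-th derivative of $f\circ g$ equals $Df\cdot D^Rg$ plus a polynomial in lower derivatives of $g$. Unroll this identity along a word. The products of the factors $Df$ are derivatives of subwords, so (A2) and induction on $R$ give (1).

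Put

$$\nu:=10D,\qquad\eta:=2^{-\nu-4},\qquad b_0:=1/(32a_2).$$

Call $g$ *$\theta$-small* if $\|g\|\le\theta^{0.99}$ and $|g|\le\theta^{-2b_0}$. Call $g\ne\mathrm{id}$ *short* if $|g|\le\|g\|^{-b_0}$.

**Lemma 1** (Linearization). *We have $\|u_g-v_g\|=O(\|g\|^2)$ and $\|v_{hgh^{-1}}-h_*v_g\|=O(|h|^{a_2}\|g\|^2)$. If $g_1,\dots,g_M$ are $\theta$-small, then*

$$\Big\|v_{g_1^{\pm1}\cdots g_M^{\pm1}}-\sum_i\pm v_{g_i}\Big\|\le M^2\theta^{4/3}.$$

*Proof.* The first two estimates follow from Taylor's formula and (1). For $\theta$-small $g$, interpolation gives

$$\operatorname{Lip}(u_g)=O\big(\|u_g\|^{1/2}\|u_g\|_{C^2}^{1/2}\big)=O(\theta^{0.46}).$$

Now use $u_{gg'}=u_g\circ g'+u_{g'}$ and $u_{g^{-1}}=-u_g\circ g^{-1}$. Each term is evaluated within $M\theta^{0.99}$ of the initial point. ∎

**Lemma 2** (Bounded Rank). *If $g_0,\dots,g_\nu$ are $\theta$-small, there are real $c_i$ with $\max|c_i|=1$ and $\|\sum c_iv_{g_i}\|\le\theta^{17/16}$.*

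*Proof.* Suppose not. Consider the products $g_0^{m_0}\cdots g_\nu^{m_\nu}$ with $1\le m_i\le\theta^{-1/8}$. Their linearization error is $O(\theta^{13/12})$, so they are $\frac12\theta^{17/16}$-separated. Their lengths are $O(\theta^{-3/16})$. Hence (A1) gives $(\nu+1)/8\le5D/4$, contradicting $\nu=10D$. ∎

**Lemma 3** (Almost Invariant Subspace). *Fix a finite set $S\subset G$. For each short $g$, with $\theta=\|g\|$, there are a space $E\ni v_g$ of dimension at most $\nu$ and linear maps $A_s:E\to E$ such that*

$$\|s_*w-A_sw\|=O(\theta^\eta)\|w\|\qquad(s\in S,\ w\in E).$$

*Proof.* Let $w_0=v_g/\|v_g\|$. Among the vectors $s_*w_i$ with $s\in S$ and $i<j$, choose $w_j$ to maximize the distance $\delta_j$ to $E_j:=\operatorname{span}(w_0,\dots,w_{j-1})$. Put $\Delta_j=\delta_1\cdots\delta_j$ and $\Delta_0=1$. Removing the last vector and using induction gives

$$\Big\|\sum_{i\le j}c_iw_i\Big\|\ge c\,\Delta_j\max|c_i|\qquad(j\le\nu).$$

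Lemmas 1 and 2, applied to conjugates of $g$, therefore give $\Delta_\nu=O(\theta^{1/16})$.

If $\delta_j>\theta^\eta\Delta_{j-1}$ for all $j\le\nu$, then $\Delta_\nu>\theta^{\eta(2^\nu-1)}=\theta^{1/16-\eta}$, which is impossible. Take the first $j$ with $\delta_j\le\theta^\eta\Delta_{j-1}$, and put $E=E_j$. Then $\operatorname{dist}(s_*w,E)=O(\theta^\eta)\|w\|$ on $E$. Define $A_s$ by composing $s_*$ with a projection onto $E$ of norm at most $\nu$. ∎

Apply Lemma 3 with $S=\{h\}$, and let $P$ be the characteristic polynomial of $A_h$. It is real and monic, of degree at most $\nu$, and

$$\|P(h_*)v_g\|=O(\theta^{1+\eta}).\tag{2}$$

Its roots are approximate eigenvalues of $h_*$, so they lie within $o(1)$ of the unit circle.

### B.2 PROOF OF PARTS 1 AND 2

Products, inverses and rescaling of $t$ show that $\mathfrak l_r$ is a vector space. Conjugation shows that it is $G$-invariant. Lemma 2 gives $\dim\mathfrak l_r\le\nu$ when $r\ge1/b_0$. These spaces decrease, so

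$$\mathfrak l=\mathfrak l_r\quad\text{for some }r,\text{ which we now fix.}\tag{3}$$

For $v\in\mathfrak l$, the Euler products $(g_{t/M})^M$ converge in $C^1$ to the flow of $v$ as $M\to\infty$. This flow therefore preserves $\mathfrak l$. Differentiating shows that $\mathfrak l$ is closed under brackets.

For part 2 we follow Conze and Guivarc'h (1974). On an irreducible factor of $\mathfrak l$, all eigenvalues have modulus one, so all traces are bounded. The image of $G$ spans a simple algebra, whose trace form is nondegenerate. Hence the image is bounded and preserves an inner product. ∎

### B.3 PRODUCING VECTOR FIELDS

Products of conjugates of $g$ realize integer polynomials in $h_*$. We first show that they also realize certain real polynomials, at little cost in length.

**Lemma 4** (Digit Expansion). *Let $0<\kappa\le\eta/10$ and $0<b\le b_0/2$. There are $\Omega\in\mathbb N$ and $0<\kappa_0\le b\kappa/(16\nu^2)$ with the following property.*

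*Fix $h\in G$. Let $g$ be short, let $\theta=\|g\|$, and let $P=p\tilde p$ be a real monic factorization of the polynomial in (2). Suppose every root $z$ of $p$ satisfies $|z^\Omega-1|\ge\theta^{\kappa_0}$. Let $\Psi$ be a real multiple of $\tilde p$ of degree at most $2\nu$, with coefficients bounded by $\theta^{\kappa/2}$. Then some $g'\in G$ satisfies*

$$|g'|\le\theta^{-b\kappa}|g|,\qquad\|v_{g'}-\Psi(h_*)v_g\|\le\theta^{1+\eta/2}.$$

*Proof.* Put $B=16\nu^2/\kappa$ and $\kappa_0=b\kappa/(16\nu^2B^\nu)$. Choose $\delta\in(0,1/4)$ with $2\log2/\log(1/(2\delta))\le b\kappa/8$.

By Dirichlet's theorem there are $Q=Q(\nu,\delta)$ and $1\le q\le Q$ such that $T(x):=x^q-1$ has modulus at most $\delta$ at every root of $P$. Set $\Omega=Q!$. Since $T$ divides $x^\Omega-1$, we have $|T|\ge\theta^{2\kappa_0}$ at the roots of $p$.

*Splitting the roots.* Among the $\nu+1$ numbers $\epsilon=\theta^{2\kappa_0B^i}$, $0\le i\le\nu$, choose one such that no root of $P$ satisfies $\epsilon^B<|T(z)|<\epsilon$. Note that $\epsilon^{-\nu^2}\le\theta^{-b\kappa/8}$. Factor $P=p_+p_-$ according to whether $|T(z)|\ge\epsilon$ or $|T(z)|\le\epsilon^B$. Then $p_-$ divides $\tilde p$, and hence divides $\Psi$.

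Norm the algebras $\mathcal A_\pm=\mathbb R[x]/(p_\pm)$ by the coefficients of the remainder. The adjugate formula, Cauchy's formula and Cayley–Hamilton give, respectively,

$$\|T^{-1}\|_{\mathcal A_+}=O(\epsilon^{-\nu}),\qquad\|T^j\|_{\mathcal A_\pm}=O((2\delta)^j),\qquad\|T^\nu\|_{\mathcal A_-}=O(\epsilon^B).$$

*Choosing digits.* Let $j_0$ be the largest multiple of $\nu$ with $\epsilon^{\nu j_0}\ge\theta^{\kappa/4}$. It is bounded independently of $\theta$, and $\epsilon^{\nu j_0}\le\theta^{\kappa/8}$.

In $\mathcal A_+$, the element $\Psi_0=T^{-j_0}\Psi$ has norm at most one. Round the coefficients of $\Psi_j$ to obtain $d_j\in\mathbb Z[x]$, and put $\Psi_{j+1}=T^{-1}(\Psi_j-d_j)$. All $\Psi_j$ and $d_j$ have norm $O(\epsilon^{-\nu})$. Let $m$ be minimal with $(2\delta)^m\le\theta^2$, and set

$$U:=T^{j_0}\sum_{j<m}d_jT^j\in\mathbb Z[x].$$

Its degree is $O(\log(1/\theta))$. The sum of the absolute values of its coefficients is $O(\epsilon^{-\nu}2^m)=O(\theta^{-b\kappa/4})$.

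In $\mathcal A_+$ we have $\Psi-U=T^{j_0+m}\Psi_m=O(\theta)$. In $\mathcal A_-$ we have $\Psi=0$ and $T^{j_0}=O(\epsilon^{Bj_0/\nu})=O(\theta^2)$, so again $\Psi-U=O(\theta)$. The roots of $p_+$ and $p_-$ are at least $c\epsilon$ apart. By the Chinese remainder theorem,

$$U-\Psi=PV+V_0,$$

where $\deg V_0<\nu$ and the coefficients of $V_0$ are $O(\theta\epsilon^{-\nu^2})=O(\theta^{1/2})$.

*Returning to words.* Dividing a polynomial of degree $O(\log(1/\theta))$ by $x-z$, with $|z|\le1+o(1)$, multiplies its absolute coefficient sum by at most $\theta^{-o(1)}$. Thus (A2) gives $\|V(h_*)\|\le\theta^{-b\kappa/4-o(1)}$. By (2),

$$\|(U-\Psi)(h_*)v_g\|=o(\theta^{1+\eta/2}).$$

Write $U=\sum U_jx^j$ and take $g'=\prod_jh^jg^{U_j}h^{-j}$. Each $h^jgh^{-j}$ is $\theta$-small, so Lemma 1 gives the required approximation. The length bound follows from the bounds on $U$. ∎

Call a sequence in $G\setminus\{\mathrm{id}\}$ *fast* if $\theta=\|g\|\to0$ and $|g|=\theta^{-o(1)}$ along it. We suppress the sequence index. Statements about fast sequences refer to all sufficiently late terms.

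**Lemma 5** (Eigenvalues Are Visible in $\mathfrak l$). *There are $\Omega\in\mathbb N$ and $c>0$ such that, for every $h\in\ker\rho$ and every fast sequence $g$,*

$$\|(h_*^\Omega-1)^\nu v_g\|\le\theta^{1+c}.$$

*Proof.* With $r$ from (3), put

$$\kappa=\min\Big\{\frac\eta{10},\frac1{10r}\Big\},\qquad R=\Big\lceil\frac{100r}\eta\Big\rceil,\qquad b=\min\Big\{\frac{b_0}2,\frac1{4a_R},\frac1{8r}\Big\}.$$

Take $\Omega,\kappa_0$ from Lemma 4, and let $c=\kappa_0/2$. If the claim fails, it fails at some $g_0$ with $\theta_0=\|g_0\|$ as small as we wish and $|g_0|\le\theta_0^{-2b}$. Fix such a $g_0$, and put $\lambda_j=(1+2^{-j})\theta_0^{\kappa_0}$.

We construct $g_j\in G$, writing $\theta_j=\|g_j\|$ and $w_j=v_{g_j}/\|v_{g_j}\|$, so that for $j\ge1$:

- $\frac12\theta_{j-1}^{1+\kappa}\le\theta_j\le2\theta_{j-1}^{1+\kappa}$ and $|g_j|\le\theta_j^{-2b}$;
- $\|p_j(h_*)w_j\|\le\theta_j^{\eta/4}$ for a real monic $p_j$ of degree at most $\nu$, whose roots satisfy $|z|\le2$ and $|z^\Omega-1|\ge\lambda_j$.

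*Inductive step.* Factor the polynomial (2) of $g_j$ as $p_{j+1}\tilde p$, where $p_{j+1}$ collects the roots with $|z^\Omega-1|\ge\lambda_{j+1}$. We choose a real polynomial $\beta$ as follows.

Suppose $j=0$. The polynomial

$$(x^\Omega-1)^{\nu-\deg\tilde p}\prod_{\tilde p(z)=0}(x^\Omega-z^\Omega)$$

is a multiple of $\tilde p$ with bounded quotient, and it equals $(x^\Omega-1)^\nu+O(\theta_0^{\kappa_0})$. The choice of $g_0$ therefore gives $\|\tilde p(h_*)w_0\|\gtrsim\theta_0^{\kappa_0/2}$. Put $\beta=1/\|\tilde p(h_*)w_0\|$.

Suppose $j\ge1$. The distance between the roots of $p_j$ and those of $\tilde p$ is $\gtrsim2^{-j}\theta_0^{\kappa_0}$. It exceeds $\theta_j^{2\kappa_0}$, because $\theta_j$ decreases doubly exponentially. Bézout's identity gives $\alpha p_j+\beta\tilde p=1$, with coefficients $O(\theta_j^{-2\nu^2\kappa_0})$. Hence

$$(\beta\tilde p)(h_*)w_j=w_j+O(\theta_j^{\eta/5}).$$

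In both cases, $w':=(\beta\tilde p)(h_*)w_j$ has norm $1+o(1)$, and the coefficients of $\beta$ and $\beta\tilde p$ are at most $\theta_j^{-\kappa/2}$. By (2), $p_{j+1}(h_*)w'=O(\theta_j^{\eta-\kappa/2})$. Lemma 4 with $\Psi=\theta_j^\kappa\beta\tilde p$ yields $g_{j+1}$ with

$$|g_{j+1}|\le\theta_j^{-b\kappa}|g_j|,\qquad v_{g_{j+1}}=\theta_j^\kappa\|v_{g_j}\|\big(w'+O(\theta_j^{\eta/2-\kappa})\big).$$

Since $\kappa\le\eta/10$, both inductive properties follow. Moreover, $\|w_{j+1}-w_j\|=O(\theta_j^{\eta/5})$ for $j\ge1$.

*The limit.* By (1), the $C^R$ norm of $u_{g_j}/\theta_j$ is at most $\theta_j^{-2}$. Consecutive terms of this sequence thus differ by $O(\theta_j^{\eta/5})$ in $C^0$, and by at most $\theta_j^{-5}$ in $C^R$. Interpolation bounds the difference by $O(\theta_j^{\eta/10})$ in $C^r$. Hence $u_{g_j}/\theta_j\to w$ in $C^r$, with $\|w\|=1$.

For $\theta_{j+1}\le t<\theta_j$, put $M=\lfloor t/\theta_{j+2}\rfloor$ and $\hat g_t=g_{j+2}^M$. Then $|\hat g_t|\le t^{-5\kappa-4b}\le t^{-1/r}$. The identity $u_{g^M}=\sum_{i<M}u_g\circ g^i$ and Gronwall's inequality give $u_{\hat g_t}/t\to w$ in $C^r$. By (3), $w\in\mathfrak l$.

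A subsequential limit $p_\infty$ of the polynomials $p_j$ satisfies $p_\infty(h_*)w=0$ and $p_\infty(1)\ne0$. But $h\in\ker\rho$ acts unipotently on $\mathfrak l$. This forces $w=0$, a contradiction. ∎

### B.4 COMMUTATORS SQUARE THE SIZE

Let $\Gamma\le\ker\rho$ be finitely generated, and write $\Phi_s(g)=[s,g]$.

**Lemma 6.** *There are a finite-index subgroup $\Gamma_1\le\Gamma$, a finite symmetric generating set $S$ of $\Gamma_1$, and $e\in\mathbb N$ such that every fast sequence satisfies*

$$\|\Phi_{s_e}\cdots\Phi_{s_1}(g)\|\le\|g\|^2\qquad(s_1,\dots,s_e\in S).$$

*Proof.* Let $I\subset\mathbb R[\Gamma]$ consist of the elements $f$ for which some $c>0$ gives $\|f_*v_g\|\le\theta^{1+c}$ along all fast sequences. Conjugation by a fixed element preserves fast sequences, so Lemma 1 shows that $I$ is a two-sided ideal.

Matrices of size at most $\nu$ satisfy the standard polynomial identity of degree $2\nu$ (Amitsur and Levitzki, 1950). By Lemma 3, so does $\mathcal A=\mathbb R[\Gamma]/I$. By Lemma 5, every $h\in\Gamma$ satisfies $(h^\Omega-1)^\nu=0$ in $\mathcal A$.

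Shirshov's (1957) theorem states that a finitely generated algebra with a polynomial identity is finite-dimensional if every product of its generators is algebraic. Thus $\dim\mathcal A<\infty$.

On each composition factor of $\mathcal A\otimes\mathbb C$, the elements of $\Gamma$ have only finitely many traces. By Burnside's theorem they span the full matrix algebra, so the image of $\Gamma$ is finite. Let $\Gamma_1$ be the common kernel, and let $S$ be a finite symmetric generating set for it. For $e_0>\dim\mathcal A$, every product $(s_{e_0}-1)\cdots(s_1-1)$ lies in $I$.

Lemma 1 now gives $\|\Phi_{s_{e_0}}\cdots\Phi_{s_1}(g)\|\le\theta^{1+c}$ for some $c>0$. The nontrivial terms of this sequence are again fast. Iterating a bounded number of times proves the lemma. ∎

### B.5 COMMUTATORS TERMINATE

Put $K=9D+1$, choose $\ell\in\mathbb N$ with $2^\ell\ge a+4$, and set $J=e(2K+\ell)$.

**Lemma 7.** *Let $g$ be a sequence in $\Gamma_1$ that is fast with respect to word length in $S$. Then all commutators $\Phi_{s_J}\cdots\Phi_{s_1}(g)$ are eventually trivial.*

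*Proof.* Call $\Phi_{s_j}\cdots\Phi_{s_1}(g)$ a *letter of depth $j$*, and let $\vartheta_j$ be the largest size of such a letter. Only bounded depths will occur. We have $\vartheta_{j+1}=O(\vartheta_j)$, and Lemma 6 gives $\vartheta_{j+e}\le\vartheta_j^2$.

*Deep letters almost commute.* We claim that letters $x,y$ of depths $i,j$ satisfy

$$\|[x^{\pm1},y^{\pm1}]\|\le\theta^{-o(1)}\vartheta_{i+j}.\tag{4}$$

Let $\Lambda$ be the group of sequences in $\Gamma_1$ of $S$-length $\theta^{-o(1)}$. Let $\Lambda_j$ consist of products of $\theta^{-o(1)}$ conjugates of depth-$j$ letters or their inverses, with conjugators of length $\theta^{-o(1)}$. It is a normal subgroup of $\Lambda$. By (A2), its elements have size at most $\theta^{-o(1)}\vartheta_j$.

The identity $[sw,y]=s[w,y]s^{-1}[s,y]$ writes $[w,y]$ as a product of $|w|_S$ conjugates of letters one level deeper. Modulo $\Lambda_{j+1}$, all conjugators in an element of $\Lambda_j$ can therefore be erased. Hence $[\Lambda,\Lambda_j]\subset\Lambda_{j+1}$.

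The three subgroups lemma gives $[\Lambda^{(i)},\Lambda_j]\subset\Lambda_{i+j}$, where $\Lambda^{(i)}$ is the lower central series. A letter of depth $i\ge1$ lies in $\Lambda^{(i)}$, which proves (4).

*A large packing.* Suppose $\vartheta:=\vartheta_J>0$ along a subsequence. Choose a chain $x_0=g$, $x_j=\Phi_{s_j}(x_{j-1})$, with $\|x_J\|=\vartheta$. Put $M=\lfloor\vartheta^{-1/4}\rfloor$ and

$$y(\mathbf m)=\prod_{i=0}^{K-1}x_{J-ei}^{m_i},\qquad\mathbf m\in\{1,\dots,M\}^K.$$

We show that distinct tuples give maps more than $\vartheta^2$ apart.

Otherwise, some $z=y(\mathbf m)y(\mathbf m')^{-1}$ has $\|z\|\le\vartheta^2$. Let $i$ be the largest index with $m_i\ne m'_i$. Let $W=\Phi_{s_J}\cdots\Phi_{s_{J-ei+1}}$, which is the identity operation if $i=0$. Then $\|W(z)\|=O(\vartheta^2)$.

Using $sxs^{-1}=\Phi_s(x)x$, write $W(z)$ as a word of length $O(M)$ in letters of depth at least $J-eK$ and their inverses. On formal exponent sums, each $\Phi_s$ replaces a letter $x$ by $\Phi_s(x)$.

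By (4) and the choice of $J$, any two of these letters commute up to $\vartheta^{2^\ell-o(1)}$. Reordering the word takes $O(M^2)$ swaps. By (A2), each error is amplified by at most $\vartheta^{-a/4-o(1)}$. Thus $W(z)$ is within $\vartheta^2$ of

$$x_J^{m_i-m'_i}\prod_{l<i}W(x_{J-el})^{m_l-m'_l}.$$

For $l<i$, the letter $W(x_{J-el})$ has depth at least $J+e$. The product over $l<i$ therefore has size $O(M\vartheta^2)=o(\vartheta)$. By Lemma 1, the first factor has size at least $\vartheta/2$. This contradicts $\|W(z)\|=O(\vartheta^2)$.

We have found $M^K$ words of length at most $\vartheta^{-1/4-o(1)}$ that are $\vartheta^2$-separated. Condition (A1) gives $K/4\le9D/4$, contrary to the choice of $K$. ∎

### B.6 PROOF OF PART 3

Let $Z_J$ be the $J$-th term of the upper central series of $\Gamma_1$. An element lies in $Z_J$ exactly when all its $J$-fold commutators with generators vanish.

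There is $A$ such that, for $k\ge A$, every $g\in B(2k,S)$ with $\|g\|\le2k^{-A}$ lies in $Z_J$. Indeed, counterexamples with $A\to\infty$ would form a fast sequence contradicting Lemma 7.

Consequently, the image of $B(k,S)$ in $\Gamma_1/Z_J$ has at most

$$N(B(k,S),d_\infty,k^{-A})=O(k^{D(1+A)})$$

elements. By Gromov's (1981) theorem, $\Gamma_1/Z_J$ has a nilpotent subgroup of finite index. Its preimage is obtained by $J$ central extensions, so it is nilpotent too. It has finite index in $\Gamma$. ∎

## C PROOF OF THEOREM 2

**Sufficiency.** Give the Lie group $L$ a right-invariant Riemannian metric $d_L$. Smoothness of the action gives $d_\infty\le Cd_L$. For $\varepsilon\le1$, a Haar measure packing argument bounds the covering number by $Ck^{D'}\varepsilon^{-\dim L}$, where $D'$ is the growth degree. This is (A1).

**Finite dimension.** Assume (A1). Let $\mathfrak m$ be the span of the initial velocities of all curves

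$$t\mapsto g f_{\vartheta(t)}f_{\vartheta(0)}^{-1}g^{-1},$$

where $g\in G$ and $\vartheta(t)$ is a smooth path of interior parameters. Each curve stays in a fixed word ball.

If $m$ such velocities are independent, the product of the corresponding curves is bi-Lipschitz near $0\in\mathbb R^m$. Some fixed word ball then has covering numbers at least $c\varepsilon^{-m}$, so $m\le D$.

The space $\mathfrak m$ is $G$-invariant. Differentiating along the curves shows that it is a Lie algebra. A finite-dimensional Lie algebra of complete vector fields integrates to a faithful smooth action of a connected Lie group $L$ (Palais, 1957).

Integrating along parameter paths of bounded length, starting at the identity, shows that $F$ lies in a compact subset of $L$. By the inverse function theorem, some word ball contains a neighborhood of the identity. Hence every compact subset of $L$ lies in a word ball.

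**Polynomial growth.** A connected Lie group has polynomial growth exactly when all eigenvalues of all $\operatorname{ad}\xi$ are purely imaginary (Guivarc'h, 1973; Jenkins, 1973). Suppose this fails. Choose $\xi$ and an eigenvalue $\lambda$ of $\operatorname{ad}\xi$ whose real part is positive and maximal.

An eigenvector for $\lambda$ commutes with its complex conjugate, since $2\operatorname{Re}\lambda$ is not an eigenvalue. We obtain an abelian subalgebra $V\cong\mathbb R$ or $\mathbb C$ on which $\operatorname{Ad}(\exp t\xi)$ is multiplication by $e^{\lambda t}$.

We claim that $\inf\{\|\exp v\|:v\in V,\ |v|\ge1\}>0$. Suppose instead that $\|\exp v_i\|\to0$ with $|v_i|\ge1$. Fix a small $\delta>0$, and choose $t_i\in[0,1]$ with $|(e^{\lambda t_i}-1)v_i|=\delta$. The commutators

$$[\exp t_i\xi,\exp v_i]=\exp\big((e^{\lambda t_i}-1)v_i\big)$$

converge uniformly to the identity. They also lie in a compact set that omits the identity, a contradiction.

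By conjugation, $\exp v$ has length $O(k)$ whenever $|v|\le e^{k\operatorname{Re}\lambda}$. The claim then gives exponential covering numbers at a fixed scale, contradicting (A1). ∎

## D PROOF OF THEOREM 3

**Construction.** Let $\mathcal X=(\mathbb R\cup\{\infty\})^2$. Put $\langle x\rangle=(1+x^2)^{1/2}$, $\alpha=1/\gamma-1$ and $\omega(x)=\langle x\rangle^{-\alpha}$. Choose an integer $M>\alpha+1$ so large that $\psi(x)=\langle x\rangle^{\alpha-2M}$ satisfies $\sum_{i\ne0}\psi(i)\le1/2$. Define

$$\tau(x,y)=\Big(x+1,\frac{\omega(x+1)}{\omega(x)}y\Big),\qquad\sigma(x,y)=(x,y+\langle x\rangle^{-2M}),\qquad h(x,y)=\frac y{1+y^2}.$$

These maps are analytic, including at infinity. In the coordinates $(x,y/\omega(x))$, the map $\tau$ is a shift and $\sigma$ adds $\psi(x)$. Thus every word of length at most $k$ equals $\sigma_{\mathbf m}\tau^j$, where

$$\sigma_{\mathbf m}(x,y)=(x,y+b_{\mathbf m}(x)),\qquad b_{\mathbf m}(x)=\omega(x)\sum_{|i|\le k}m_i\psi(x-i),$$

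with $|j|\le k$ and $\sum|m_i|\le k$.

In angular coordinates, the map $x\mapsto x-i$ and the ratios $(\omega(x)/\omega(x-i))^{\pm1}$ have $C^1$ norms polynomial in $|i|$. This gives (A2).

**Upper bounds.** Since $\omega(x)\le C\omega(i)\langle x-i\rangle^\alpha$, we have $\|b_{\mathbf m}\|_\infty\le C\max_i\omega(i)|m_i|$ for all real $\mathbf m$. Round each $\omega(i)m_i/\varepsilon$ toward zero. This gives a $C\varepsilon$-cover indexed by $j$ and by integer sequences $(q_i)$ with

$$\sum_i|q_i|\langle i\rangle^\alpha\le R:=k/\varepsilon.$$

For $0<t\le1$, the number of such sequences is at most

$$e^{tR}\prod_{i\in\mathbb Z}\frac{1+e^{-t\langle i\rangle^\alpha}}{1-e^{-t\langle i\rangle^\alpha}}\le\exp(tR+Ct^{-1/\alpha}).$$

Taking $t=R^{\gamma-1}$ gives the entropy bound. Dudley's integral converges and gives the Rademacher upper bound.

**Lower bounds.** Let $m=\lfloor ck^\gamma\rfloor$. Take $m_i=\pm\lceil(2m)^\alpha\rceil$ for $m<i\le2m$, and $m_i=0$ otherwise. The word $\sigma_{\mathbf m}$ has length at most $4m+m\lceil(2m)^\alpha\rceil$, which is at most $k$ for small $c$.

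By the choice of $M$, the number $b_{\mathbf m}(i)$ has the sign of $m_i$ for $m<i\le 2m$, and its modulus lies between two positive constants. Therefore $h\circ B(k,F)$ realizes all $2^m$ sign patterns on the points $(i,0)$ with a fixed margin. This gives the entropy lower bound.

Finally, form a sample from these points, repeating each at least $\lfloor n/m\rfloor$ times. Choose each sign to match the sum of the Rademacher variables at that point. Khintchine's inequality gives $\hat{\mathfrak R}_S(h\circ B(k,F))\ge c\sqrt{m/n}$. ∎
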